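\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\gb}{g^{\mathrm{blind}}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{The Price of Hiding the State in Markov Metrical Task Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Markov Metrical Task Systems, requests are produced by a Markov chain with $m$ states, and the algorithm is told the state of the chain at every step. We ask how much this information is worth. We prove that an algorithm which sees only the requests can stay within a factor $O(\log^2 m\log\log m)$ of the optimal policy which sees the state, and that a factor $\Omega((\log m/\log\log m)^2)$ can be unavoidable. The upper bound holds on every finite metric space and does not depend on its size, its diameter, or the mixing time of the chain. It follows from a structural result: at a loss of $O(\log m\log\log m)$, the metric space of any instance can be replaced by an ultrametric with $m^{O(1)}$ points.
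\end{abstract}

\section{Introduction}

A \emph{Metrical Task System (MTS)} \cite{BLS92} consists of a metric space $(M,d)$, with $n$ points and diameter $D$, and a server initially located at $s_0\in M$. Requests $c_1,c_2,\ldots\colon M\to[0,\infty]$ arrive one by one. After seeing $c_t$, the algorithm moves the server to a point $s_t$ and pays $d(s_{t-1},s_t)+c_t(s_t)$. Caching and $k$-server are special cases in which the points are configurations, so that $n$ is exponential in the natural parameters.

Coester and Tudose \cite{CT26} recently studied MTS with \emph{Markov requests}. There is a finite set $\X$ of states, and given $x_{t-1}=x$, the next state and request $(x_t,c_t)$ are drawn from a distribution $\mathcal D_x$, independently of the past. The chain $(x_t)_{t\ge0}$ is irreducible, with stationary distribution $p$. A policy is evaluated by its long-run expected cost per step, and the optimal value $g^*$ is assumed to be finite. They show how to learn a policy of cost $g^*+\varepsilon$ from samples.

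Their policy needs to see $x_t$ before it chooses $s_t$. This is reasonable if the state is the hour of the day, but less so if it is the phase of a program or the intention of a user. Call a (possibly randomized) policy \emph{blind} if its move at time $t$ depends only on $c_1,\dots,c_t$. It may be designed with knowledge of $x_0$ and $(\mathcal D_x)_{x\in\X}$. Let $\gb$ be the infimum of the average costs of blind policies. Our question is:
\begin{center}
\emph{How large can $\gb/g^*$ be if the chain has $m$ states?}
\end{center}

Worst-case algorithms are blind, so $\gb/g^*=O(\log^2 n)$ by \cite{BCLL21}. We know of no better previous bound. Comparing with the offline optimum cannot remove the dependence on $n$, since the offline optimum can be cheaper than $g^*$ by a factor $\Omega(\log n)$ already for $m=1$ \cite{BLS92}. Estimating $x_t$ does not settle the question either, because the requests need not identify it. We show that the answer is nevertheless $\log^2m$, up to powers of $\log\log m$.

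\subsection{Our results}

Throughout, $m\ge4$ is an upper bound on $|\X|$, and all implicit constants are absolute.

\begin{theorem}[Upper bound]\label{th:upper}
Every instance has a blind policy with average cost $O(\log^2m\log\log m)\cdot g^*$.
\end{theorem}

For $k$-server, for example, this factor depends neither on $k$ nor on the underlying metric. The policy makes no attempt to infer the state. It can be built from the output of the learning algorithms of \cite{CT26}, in which case $g^*$ is replaced by $g^*+\varepsilon$. The states then have to be observed only during training.

\begin{theorem}[Lower bound]\label{th:lower}
For every $m$, there is an instance with at most $m$ states and $g^*>0$ such that $\gb=\Omega\big((\log m/\log\log m)^2\big)\cdot g^*$.
\end{theorem}

Theorem~\ref{th:upper} rests on the following reduction. Recall that a metric $\hat d$ is an \emph{ultrametric} if $\hat d(a,a'')\le\max\{\hat d(a,a'),\hat d(a',a'')\}$ for all $a,a',a''$.

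\begin{theorem}[Reduction to a small ultrametric]\label{th:reduction}
For every instance, there are an ultrametric space $(A,\hat d)$ with $|A|\le m^{16}$ and a translation $c\mapsto\hat c$ of requests on $M$ into requests on $A$ such that:
\begin{enumerate}
\item[(i)] Any path in $A$ serving $\hat c_1,\hat c_2,\dots$ can be converted online, without seeing the states, into a path in $M$ serving $c_1,c_2,\dots$, whose total cost is larger by at most $D$.
\item[(ii)] Some policy on $A$ which sees the states has average cost $O(\log m\log\log m)\cdot g^*$.
\end{enumerate}
\end{theorem}

One might hope to replace $m$ in Theorem~\ref{th:upper} by the number of states which remain plausible given the requests. This is not possible. Say that an instance has \emph{ambiguity} $w$ if, for all $t$, the conditional law of $x_t$ given $c_1,\dots,c_t$ is almost surely supported on at most $w$ states.

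\begin{theorem}[Few plausible states]\label{th:ambiguity}
The supremum of $\gb/g^*$ over instances with ambiguity $w$ and $g^*>0$ is $\Theta(w^2)$.
\end{theorem}

\subsection{Related work}

\paragraph{Adversarial MTS.} The randomized competitive ratio is $O(\log n)$ on ultrametrics, and hence $O(\log^2n)$ in general by tree embeddings \cite{BCLL21,FRT04}. Bubeck, Coester and Rabani \cite{BCR23} proved that the latter bound is tight. Theorem~\ref{th:lower} uses the basic version of their construction. Theorem~\ref{th:ambiguity} is derived from their bounds for layered graph traversal \cite{BCR22,BCR23}. Bounding the number of distinct requests does not make the competitive ratio of MTS independent of $n$ \cite{BR20}.

\paragraph{Stochastic requests and partial observation.} Markov requests were studied for paging by Karlin, Phillips and Raghavan \cite{KPR00}. There the request is the state, so nothing is hidden. For $k$-server with IID requests, making round trips from one fixed configuration is within a constant factor of the best online policy \cite{DEHLS17}, and within $O(\log k)$ of the offline optimum \cite{IID1,IID2}. We borrow the idea of round trips, and Theorem~\ref{th:reduction} can be seen as an extension of the first of these facts to $m>1$. Optimal switching against a hidden chain is classically solved by dynamic programming over posterior distributions; see, e.g., \cite{BL09}. Bozkurt et al.\ \cite{BMNO26} bound the suboptimality of policies that act on an estimate of the state.

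\paragraph{Compressing the metric space.} Li, Li and He \cite{LLH26} store value functions only at a few landmarks, with an additive loss per step proportional to their covering radius. Closest to our construction are the multi-embeddings of Bartal and Mendel \cite{BM04}. These represent an $n$-point metric by an ultrametric on $n^{O(1)}$ copies of its points, stretching paths by $O(\log n\log\log n)$. We also allow several copies of a point. However, we preserve only the ability to decrease $m$ given functions, so that both the size and the stretch depend on $m$ alone.

\section{Preliminaries}

\paragraph{Optimality equations.} For $f\colon M\to\reals$ and $u=(u_x)_{x\in\X}\in(\reals^M)^\X$, let
\[
B^cf(s)\coloneqq\min_{s'\in M}\{d(s,s')+c(s')+f(s')\},\qquad
(\overline Bu)_x\coloneqq\E_{(y,c)\sim\mathcal D_x}[B^cu_y].
\]
Since $g^*<\infty$, these expectations are finite, and we may assume that every request has $\min(c)<\infty$. Define
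\[
\bar g(u)\coloneqq\sum_{x\in\X}p_x\max\big((\overline Bu)_x-u_x\big).
\]
By \cite[Section 4]{CT26}, there exist $u^*$ and constants $\lambda^*_x$ with $(\overline Bu^*)_x-u^*_x\equiv\lambda^*_x$ and $\sum_xp_x\lambda^*_x=g^*$. Hence $\bar g(u^*)=g^*$. Every $B^cf$ is $1$-Lipschitz, and therefore so is every $u^*_x$. Moving from $s_{t-1}$ to a minimizer in $B^{c_t}u^*_{x_t}(s_{t-1})$ is an optimal policy.

\paragraph{MTS on ultrametrics.} We use the following result. It is stated in \cite{BCLL21} for hierarchically separated trees, and every ultrametric becomes one after rounding its distances up to powers of a constant.

\begin{theorem}[{\cite[Theorem 1.3]{BCLL21}}]\label{th:bcll}
On every ultrametric with at most $N\ge2$ points, there is a randomized online MTS algorithm whose expected cost on any request sequence is at most $O(\log N)$ times the offline optimum, plus a constant independent of the sequence.
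\end{theorem}

\paragraph{Overview of techniques.} We restrict the server to a space so small that a worst-case algorithm can compete with every path in it. The difficulty is to keep a good path available. Assigning one home position to each state does not work. Suppose that $|M|=2$, that the chain is a random walk on a path of $m$ states, and that the two end states force the server to different points while all other requests are free. Moving only when forced costs $\Theta(D/m^2)$ per step, whereas any assignment of homes costs $\Omega(D/m)$.

Instead, we set the chain aside and keep only the $m$ functions $u^*_x$. The optimal policy moves a distance $\ell$ and thereby decreases one of them by some amount. We build a small space, called a skeleton, in which any such decrease can be matched, up to a potential, by an expected movement of $O(\ell\log m\log\log m)$. The construction is recursive. Its main step is to place the root at a minimizer of the sum of the functions, after making them Lipschitz. No other point can then be substantially better than the root for more than three quarters of the functions, and so the recursion has depth $O(\log m)$ however many distance scales $M$ has.

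\paragraph{Paper organization.} Section~\ref{sec:skeletons} constructs skeletons, and Section~\ref{sec:upper} uses them to prove Theorems~\ref{th:upper} and~\ref{th:reduction}. Section~\ref{sec:lower} proves Theorem~\ref{th:lower}. The proof of Theorem~\ref{th:ambiguity} is in Appendix~\ref{app:ambiguity}.

\section{Skeletons}\label{sec:skeletons}

This section involves no randomness. Let $(f_y)_{y\in Y}$ be real functions on a finite metric space $(M,d)$. A \emph{skeleton} is a finite ultrametric space $(A,\hat d)$ in which every element $a$, called a \emph{node}, has a \emph{location} $\bar a\in M$ and a \emph{potential} $\psi(a)\ge0$. We require that $d(\bar a,\bar a')\le\hat d(a,a')$ for all nodes $a,a'$. Several nodes may share a location. We write $f(a)$ for $f(\bar a)$ and $d(a,s)$ for $d(\bar a,s)$.

A node $a$ has \emph{stretch} $\Lambda$ if for every $y\in Y$ and $s\in M$ there is a node $a'$ with
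\begin{equation}\label{eq:stretch}
\hat d(a,a')+f_y(a')+\psi(a')\ \le\ \Lambda\, d(a,s)+f_y(s)+\psi(a).
\end{equation}
That is, a move to an arbitrary point $s$ can be imitated within the skeleton, as far as $f_y$ is concerned.

\begin{lemma}[Small skeletons]\label{lem:skeleton}
Any family of at most $m$ functions on an $n$-point metric space has a skeleton with at most $m^{16}$ nodes, all of stretch $\Lambda=O(\log m\log\log m)$. It can be computed with $\mathrm{poly}(n,m)$ arithmetic operations.
\end{lemma}

\paragraph{Parameters.} For $i\ge0$, let $q_i\coloneqq(3/4)^{2^i}$ and $\rho_i\coloneqq2^{-i-5}$. Let $I=O(\log\log m)$ be the least positive integer with $q_Im<1$, and set
\[
\beta\coloneqq24I,\qquad h_0\coloneqq\beta/2,\qquad h_{i+1}\coloneqq h_i+6+4\beta\rho_i,\qquad
\Lambda_k\coloneqq\beta(1+32\log_{4/3}k).
\]
Since $\sum_i\rho_i=1/16$, we have $h_I\le\beta/2+6I+\beta/4=\beta$. These parameters stay fixed during the recursion. We prove the following statement by induction on $k\in\{1,\dots,m\}$.
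\begin{quote}
$(*)$ Any $k$ functions on any finite metric space $M$ have a skeleton with at most $k^{16}$ nodes and diameter at most $3\diam(M)$, in which all nodes have stretch $\Lambda_k$, and one node, the \emph{root}, has potential $0$ and stretch $\beta$.
\end{quote}
The argument below also covers the base case $k=1$, for which it makes no recursive calls.

\paragraph{The construction.} Let $|Y|=k$. Define the $\beta$-Lipschitz functions
\[
e_y(s)\coloneqq\min_{s'\in M}\{f_y(s')+\beta d(s,s')\},
\]
and let $o\in M$ minimize $\sum_{y\in Y}e_y$. The root is located at $o$ and has potential $0$; we denote it by $o$ as well. For $z\in M\setminus\{o\}$ and $0\le i\le I$, let $r_z\coloneqq d(o,z)$ and
\begin{gather*}
M_{z,i}\coloneqq\{s\in M: d(z,s)\le\rho_ir_z\},\qquad
\phi_{z,i}(s)\coloneqq h_ir_z+\frac{\beta}{\rho_i}\,d(z,s)\quad(s\in M),\\
\mu_y(z,i)\coloneqq\min_{s\in M_{z,i}}\{f_y(s)+\phi_{z,i}(s)\}.
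\end{gather*}
We will recurse on some of the balls $M_{z,i}$. The cone $\phi_{z,i}$ is a perturbation of the kind used in Ekeland's variational principle \cite{Ekeland74}. Here it makes the server accumulate potential as it approaches the boundary of the ball, so that it can pay for leaving. Directly from the definitions,
\begin{gather}
e_y(z)+h_ir_z\le\mu_y(z,i)\le f_y(z)+h_ir_z,\label{eq:mu-bounds}\\
\mu_y(z,i+1)\ge\mu_y(z,i)+(6+4\beta\rho_i)r_z.\label{eq:mu-gap}
\end{gather}

For each $y$ we maintain a value $v_y$, which is initially $e_y(o)$ and can only decrease. Let
\[
Y(z,i)\coloneqq\{y\in Y:\mu_y(z,i)<v_y+3r_z\}.
\]
These are the functions for which leaving $M_{z,i}$ may be too expensive. The sets shrink over time, and $Y(z,i+1)\subseteq Y(z,i)$ by \eqref{eq:mu-gap}.

To \emph{open} a pair $(z,i)$, we apply $(*)$ to the space $M_{z,i}$ and the functions $f_y+\phi_{z,i}$ with $y\in Y(z,i)$. This gives a skeleton $A'$ with potential $\psi'$. We add $A'$ to our skeleton as a new \emph{part}, setting $\psi(a)\coloneqq\psi'(a)+\phi_{z,i}(a)$ and $r(a)\coloneqq r_z$ for $a\in A'$. Then, for all $y\in Y$, we update
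\[
v_y\leftarrow\min\Big\{v_y,\ \min_{a\in A'}\{3r(a)+f_y(a)+\psi(a)\}\Big\}.
\]

The construction runs in rounds $i=0,\dots,I-1$. In round $i$, we scan the points $z\ne o$ in non-increasing order of $r_z$, and open $(z,i)$ if $|Y(z,i+1)|>q_{i+1}k$ at that moment. Finally, the root forms a part of its own, with $r(o)\coloneqq0$. Nodes in the same part keep their distance, and nodes in different parts have distance
\[
\hat d(a,a')\coloneqq3\max\{r(a),r(a')\}.
\]

Every recursive call receives at least one function. The first claim shows that it receives fewer than $k$, so that the use of $(*)$ is justified.

\begin{claim}[Progress]\label{cl:progress}
For $0\le i\le I$, once $i$ rounds have been completed, $|Y(z,i)|\le q_ik$ for all $z\ne o$. Moreover, opening $(z,i)$ decreases $v_y$ by at least $2\beta\rho_ir_z$ for each $y$ that was in $Y(z,i+1)$.
\end{claim}
\begin{proof}
We use induction on $i$. For $y\in Y(z,0)$, \eqref{eq:mu-bounds} and $\beta\ge24$ give
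\[
e_y(z)<e_y(o)+3r_z-\beta r_z/2\le e_y(o)-\beta r_z/3.
\]
For all other $y$, we have $e_y(z)\le e_y(o)+\beta r_z$. With $j\coloneqq|Y(z,0)|$, the choice of $o$ implies
\[
0\le\sum_{y\in Y}\big(e_y(z)-e_y(o)\big)\le\beta r_z\,(k-j-j/3),
\]
so $j\le3k/4=q_0k$.

Now assume the bound for some $i<I$, so that the recursive calls of round $i$ are valid. Suppose that $(z,i)$ is opened, and let $y\in Y(z,i+1)\subseteq Y(z,i)$ just before. The root of $A'$ has stretch $\beta$ and potential $0$ within $A'$, and $\diam(M_{z,i})\le2\rho_ir_z$. Applying \eqref{eq:stretch} to this root and a point attaining $\mu_y(z,i)$, we find $a\in A'$ with $f_y(a)+\psi(a)\le\mu_y(z,i)+2\beta\rho_ir_z$. By \eqref{eq:mu-gap}, after the update
\[
v_y\le\mu_y(z,i)+(3+2\beta\rho_i)r_z\le\mu_y(z,i+1)-3r_z-2\beta\rho_ir_z.
\]
Before the update, $v_y>\mu_y(z,i+1)-3r_z$. This proves the claimed decrease, and shows that $Y(z,i+1)$ becomes empty. If $(z,i)$ is not opened, then $|Y(z,i+1)|\le q_{i+1}k$ when $z$ is scanned. Since the sets only shrink, the bound holds for $i+1$.
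\end{proof}

\begin{claim}[Number of nodes]\label{cl:size}
The skeleton has at most $k^{16}$ nodes.
\end{claim}
\begin{proof}
If $k=1$, nothing is opened, so assume $k\ge2$. Fix $y$ and $i$. Consider the openings $(z,i)$ just before which $y\in Y(z,i+1)$, and let $r_1\ge\dots\ge r_J$ be their values of $r_z$, in chronological order. Just before the last of them, \eqref{eq:mu-bounds} gives
\[
v_y>\mu_y(z,i+1)-3r_J\ge e_y(z)\ge e_y(o)-\beta r_J.
\]
By Claim~\ref{cl:progress}, at the same moment $v_y\le e_y(o)-2\beta\rho_i(J-1)r_J$. Hence $J-1<1/(2\rho_i)$, that is, $J\le2^{i+4}$.

Each opening in round $i$ is counted in this way for more than $q_{i+1}k=q_i^2k$ indices $y$. Thus round $i$ creates at most $2^{i+4}/q_i^2$ parts, each with at most $(q_ik)^{16}$ nodes. Since $(3/4)^{14}<1/50$, we have $q_i^{14}\le50^{-i-1}$, and the number of nodes is at most
\[
1+k^{16}\sum_{i\ge0}2^{i+4}\,50^{-i-1}=1+k^{16}/3\le k^{16}.\qedhere
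\]
\end{proof}

The initial value of $v_y$ need not be attained by any node. We show next that the final value is. From now on, $v_y$ denotes the final value.

\begin{claim}[Attaining the values]\label{cl:attain}
For every $y\in Y$ there is a node $a_y$ with $3r(a_y)+f_y(a_y)+\psi(a_y)=v_y$.
\end{claim}
\begin{proof}
If $v_y<e_y(o)$, this follows from the update rule. Otherwise, $v_y=e_y(o)=f_y(z)+\beta d(o,z)$ for some $z\in M$. If $z\ne o$, then \eqref{eq:mu-bounds} and $h_I\le\beta$ give $\mu_y(z,I)\le v_y$, so $y\in Y(z,I)$. This is impossible, as $|Y(z,I)|\le q_Ik<1$. Hence $z=o$, and we take $a_y\coloneqq o$.
\end{proof}

\begin{claim}[Bounding the stretch]\label{cl:stretch}
The root has stretch $\beta$, and every node has stretch $\Lambda_k$.
\end{claim}
\begin{proof}
Fix $y\in Y$ and $s\in M$. We have
\begin{equation}\label{eq:v-upper}
v_y\le e_y(o)\le f_y(s)+\beta d(o,s).
\end{equation}
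Since $\hat d(o,a_y)=3r(a_y)$, the choice $a'=a_y$ shows that the root has stretch $\beta\le\Lambda_k$.

Let $a$ belong to the part created by opening $(z,i)$. Let $Y'$ be the set $Y(z,i)$ used in that call, and write $k'\coloneqq|Y'|$ and $\phi\coloneqq\phi_{z,i}$. As $k'\le q_ik$, we have $\Lambda_k-\Lambda_{k'}\ge32\beta\cdot2^i=\beta/\rho_i$. Since $\phi$ is $(\beta/\rho_i)$-Lipschitz,
\begin{equation}\label{eq:pass-down}
\Lambda_kd(a,s)+f_y(s)+\psi(a)\ \ge\ \Lambda_{k'}d(a,s)+(f_y+\phi)(s)+\psi'(a).
\end{equation}
If $y\in Y'$ and $s\in M_{z,i}$, then $(*)$ provides a node $a'$ of the same part for which $\hat d(a,a')+(f_y+\phi)(a')+\psi'(a')$ is at most the right-hand side of \eqref{eq:pass-down}. This gives \eqref{eq:stretch}.

In the remaining cases, we show that
\begin{equation}\label{eq:leave}
(f_y+\phi)(s)\ge v_y+3r_z.
\end{equation}
If $s\in M_{z,i}$ and $y\notin Y'$, this held when the part was opened, and $v_y$ has not increased since. If $s\notin M_{z,i}$, then $d(z,s)>\rho_ir_z$, so
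\[
\phi(s)\ge\frac\beta2r_z+\beta(1-\rho_i)r_z+\beta d(z,s)\ge3r_z+\beta r_z+\beta d(z,s)\ge3r_z+\beta d(o,s),
\]
and \eqref{eq:leave} follows from \eqref{eq:v-upper}.

Now take $a'=a_y$. The part of $a$ has diameter at most $6\rho_ir_z\le3r_z$, so $\hat d(a,a_y)\le3r_z+3r(a_y)$ whether or not $a_y$ lies in it. The left-hand side of \eqref{eq:stretch} is therefore at most $v_y+3r_z$. The right-hand side is at least $v_y+3r_z$ by \eqref{eq:pass-down}, \eqref{eq:leave} and $\psi'\ge0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:skeleton}]
The distances $3\max\{r(a),r(a')\}$ define an ultrametric on the set of parts. The part of a node $a$ is an ultrametric of diameter at most $3r(a)$, which is at most its distance to any other part. Hence $\hat d$ is an ultrametric, of diameter at most $3\diam(M)$. Every node satisfies $d(o,\bar a)\le\frac32r(a)$, so $d(\bar a,\bar a')\le\hat d(a,a')$ also holds across parts. All potentials are non-negative. With Claims~\ref{cl:size} and~\ref{cl:stretch}, this proves $(*)$, and we take $\Lambda\coloneqq\Lambda_m$.

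Each call contributes one node, its root, so there are at most $m^{16}$ calls in total. Apart from its recursive calls, each performs $\mathrm{poly}(n,m)$ operations.
\end{proof}

\section{Hidden Markov requests}\label{sec:upper}

Let $u=(u_x)_{x\in\X}$ be any family of $1$-Lipschitz functions. Take $\Lambda\ge1$ from Lemma~\ref{lem:skeleton}, which depends only on $m$, and let $(A,\hat d,\psi)$ be the skeleton for the functions $f_x\coloneqq2\Lambda u_x$. Translate a request $c$ into the cost of the best round trip:
\[
\hat c(a)\coloneqq\min_{s\in M}\{2d(a,s)+c(s)\}.
\]
This function is finite and $2$-Lipschitz with respect to $\hat d$. We will use
\[
W_x(a)\coloneqq2\Lambda u_x(a)+\psi(a)
\]
as an approximate value function on $A$. The node $a'$ in \eqref{eq:stretch} may be far from $a$, but then moving there decreases the value by more than we need. We therefore make this move only with a suitable probability.

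\begin{claim}[One step on the skeleton]\label{cl:step}
For every node $a$, state $y$ and request $c$, there is a random node $b$ with
\[
\E\Big[\tfrac15\big(\hat d(a,b)+\hat c(b)\big)+W_y(b)\Big]\le2\Lambda\,B^cu_y(a)+\psi(a).
\]
\end{claim}
\begin{proof}
Let $s$ attain the minimum in $B^cu_y(a)$, and set
\[
\ell\coloneqq d(a,s),\qquad\theta\coloneqq\Lambda\ell+2\Lambda u_y(s)+\psi(a),\qquad\Delta\coloneqq W_y(a)-\theta.
\]
Since $u_y$ is $1$-Lipschitz, $\Delta\le\Lambda\ell$. By \eqref{eq:stretch}, there is a node $a'$ with
\[
W_y(a')\le\theta-\hat d(a,a')=W_y(a)-\big(\Delta+\hat d(a,a')\big).
\]
If $\Delta\le0$, let $b\coloneqq a$. Otherwise, let $b\coloneqq a'$ with probability $\Delta/(\Delta+\hat d(a,a'))$, and $b\coloneqq a$ with the remaining probability. In both cases,
\[
\E[W_y(b)]\le\theta\qquad\text{and}\qquad\E[\hat d(a,b)]\le\Lambda\ell.
\]
As $\hat c(b)\le\hat c(a)+2\hat d(a,b)\le2\ell+c(s)+2\hat d(a,b)$, we obtain
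\[
\E[\hat d(a,b)+\hat c(b)]\le3\Lambda\ell+2\ell+c(s)\le5\Lambda\big(\ell+2c(s)\big).
\]
The left-hand side of the claim is thus at most
\[
\Lambda\big(\ell+2c(s)\big)+\theta=2\Lambda\big(\ell+c(s)+u_y(s)\big)+\psi(a)=2\Lambda\,B^cu_y(a)+\psi(a).\qedhere
\]
\end{proof}

\begin{claim}[A policy on the skeleton]\label{cl:policy}
There is a policy on $A$ which sees the states and serves $\hat c_1,\hat c_2,\dots$ with average cost at most $10\Lambda\,\bar g(u)$.
\end{claim}
\begin{proof}
Start at any node $a_0$, and obtain $a_t$ by applying Claim~\ref{cl:step} to $(a_{t-1},x_t,c_t)$. Conditional on the history up to time $t-1$, the right-hand side of that claim has expectation
\[
2\Lambda(\overline Bu)_{x_{t-1}}(a_{t-1})+\psi(a_{t-1})\le W_{x_{t-1}}(a_{t-1})+2\Lambda\max\big((\overline Bu)_{x_{t-1}}-u_{x_{t-1}}\big).
\]
Taking expectations and summing over $t$ gives
\begin{multline*}
\frac15\,\E\left[\sum_{t=1}^T\hat d(a_{t-1},a_t)+\hat c_t(a_t)\right]\\
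\le2\Lambda\,\E\left[\sum_{t=0}^{T-1}\max\big((\overline Bu)_{x_t}-u_{x_t}\big)\right]+\E\big[W_{x_0}(a_0)-W_{x_T}(a_T)\big].
\end{multline*}
The last term is bounded. By irreducibility, the expected fraction of time spent in $x$ tends to $p_x$, so the right-hand side is $2\Lambda\,\bar g(u)\,T+o(T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:reduction}]
Take $u=u^*$. Part (ii) is Claim~\ref{cl:policy}, since $\bar g(u^*)=g^*$. For part (i), given a path $(a_t)_{t\ge0}$ in $A$, let $s_t$ attain the minimum in $\hat c_t(a_t)$ for $t\ge1$. Then
\[
d(s_{t-1},s_t)\le d(a_{t-1},s_{t-1})+\hat d(a_{t-1},a_t)+d(a_t,s_t).
\]
After summing over $t$, each term $d(a_t,s_t)$ with $t\ge1$ appears at most twice, and $\hat c_t(a_t)$ covers both occurrences as well as $c_t(s_t)$. The remaining term is $d(a_0,s_0)\le D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Run the algorithm of Theorem~\ref{th:bcll} on $(A,\hat d)$ with the requests $\hat c_t$, and convert its path as in Theorem~\ref{th:reduction}(i). This policy is blind. For every realization of the first $T$ requests, its expected cost is at most $O(\log m)$ times the offline optimum on $A$, plus a constant. That optimum is at most the cost of the policy from Claim~\ref{cl:policy}. Averaging over the requests, the blind policy has average cost
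\begin{equation}\label{eq:final}
O(\log m)\cdot10\Lambda\,\bar g(u)=O(\log^2m\log\log m)\cdot\bar g(u).
\end{equation}
The theorem is the case $u=u^*$.
\end{proof}

\paragraph{Using learned value functions.} The bound \eqref{eq:final} holds for all $1$-Lipschitz $u$. This includes the Halpern iterates computed in \cite[Theorems 2 and 3]{CT26}, whose components are convex combinations of $0$ and functions of the form $B^cf$. With the sample sizes given there, they satisfy $\sum_xp_x\|(\overline Bu)_x-u_x\|_{\mathrm{sp}}\le\varepsilon$ with probability at least $1-\delta$, where $\|f\|_{\mathrm{sp}}=\max(f)-\min(f)$. Also, $\sum_xp_x\min((\overline Bu)_x-u_x)\le g^*$ for every $u$ \cite[Appendix A.1]{CT26}. Together these give $\bar g(u)\le g^*+\varepsilon$.

\section{Lower bound}\label{sec:lower}

In this section a request is a set of points, with cost $0$ on the set and $\infty$ elsewhere. The metric spaces, the request distribution and the device of letting the algorithm quit are due to Bubeck, Coester and Rabani \cite[Section 3]{BCR23}. We include their cost analysis in the form we need (Claim~\ref{cl:cost}). Our addition is that a chain with few states can generate these requests while disclosing an optimal path (Claim~\ref{cl:generator}).

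\paragraph{The metric spaces.} Let $C_0=D_0=1$ and
\[
k_j\coloneqq\lceil C_j\rceil,\qquad D_{j+1}\coloneqq3k_jD_j,\qquad C_{j+1}\coloneqq C_j\Big(1+\frac1{12\sqrt{k_j}}\Big).
\]
Since $C_j\le k_j\le2C_j$, the difference $C_{j+1}-C_j$ lies between $\sqrt{C_j}/17$ and $\sqrt{C_j}/12$. Hence $C_j=\Theta(j^2)$.

The space $M_j$ is the shortest path metric of a graph with a source and a sink at distance $D_j$. The graph $M_0$ is a single edge. Write $k\coloneqq k_j$. The graph $M_{j+1}$ consists of a left and a right \emph{branch}, which share only the source and the sink. Each branch is a series of $3k$ copies of $M_j$, with the sink of each copy identified with the source of the next. Every copy is embedded isometrically, since a path between its two ends through the other copies is longer than $D_j$.

\paragraph{The requests.} We define a random sequence $\sigma_j$ of bounded length, whose first request is $\{\text{source}\}$ and whose last is $\{\text{sink}\}$. The sequence $\sigma_0$ consists of just these two requests. The sequence $\sigma_{j+1}$ consists of \emph{blocks}. Each branch has a \emph{front}, initially the source. In a block, one or both branches are \emph{active}. We draw one fresh sample of $\sigma_j$ and request it in the copy following the front of each active branch, taking unions if both are active. The fronts of the active branches then advance by one copy. There are three stages.
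\begin{enumerate}
\item For $k$ blocks, both branches are active.
\item For $k$ blocks, a fair coin selects one active branch. The front of the other branch is added to every request of the block. Let $H$ be the number of times that the left branch is selected.
\item The branch which has advanced less (the left one in case of a tie) is the \emph{survivor}. It alone is active until its front reaches the sink, and nothing is added to the requests.
\end{enumerate}
The third stage has $3k/2+|H-k/2|\le2k$ blocks.

\begin{claim}[Cost without the state]\label{cl:cost}
Consider a deterministic online algorithm for $\sigma_j$ which starts at the source and which, instead of serving a request, may quit for good at a price of $2C_jD_j$. Its expected cost is at least $C_jD_j$.
\end{claim}
\begin{proof}
This is clear for $j=0$. Assume it for $j$, let $G\coloneqq C_jD_j$, and consider an algorithm for $\sigma_{j+1}$. Its price for quitting is at least $6kG\ge(4k+2)G$, and there are at most $4k$ blocks. So if it quits, we may assign cost $2G$ to the current block and $G$ to each later block.

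Call a block \emph{free} if it belongs to the second stage and the algorithm, not having quit, begins it at the front of the inactive branch. Condition on the earlier blocks and on the coin of the current block, if it has one. This determines whether the block is free. We show that otherwise its expected cost is at least $G$. This is immediate if the algorithm has already quit. If it has not, its behavior in the block yields an online algorithm for $\sigma_j$ of no greater cost, as follows.
\begin{itemize}
\item In the first stage, fold the right branch onto the left one. This does not increase distances.
\item In the second stage, the algorithm begins at one of the two fronts, hence at the source of the active copy. Moving from this copy to the other front requires passing through the source or sink of $M_{j+1}$, at cost at least $2kD_j\ge2G$. Treat the first such move as quitting.
\item In the third stage, all requests lie in one copy. Ignore the cost of reaching its source.
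\end{itemize}
The induction hypothesis now gives the bound $G$.

A block of the second stage is free with probability at most $1/2$. For $S\coloneqq2H-k$ we have $\E S^2=k$ and $\E S^4\le3k^2$, so H\"older's inequality gives $\E|S|\ge\sqrt{k/3}$. Thus $\E|H-k/2|\ge\sqrt k/4$, and the expected total cost is at least
\[
\Big(k+\frac k2+\frac{3k}2+\frac{\sqrt k}4\Big)G=C_{j+1}D_{j+1}.\qedhere
\]
\end{proof}

A \emph{generator} for $\sigma_j$ is a finite Markov chain which starts in a random state and stops upon reaching a final state. Each state is labeled with a request and with a \emph{suggested point} in that request. We require that the requests along a run have the law of $\sigma_j$, and that the suggested points of every run form a walk of length $D_j$.

\begin{claim}[A small generator]\label{cl:generator}
There is a generator for $\sigma_j$ with $m_j=2^{O(j\log(j+1))}$ states, for all $j\ge1$.
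\end{claim}
\begin{proof}
For $\sigma_0$, we need $m_0=2$ states. A state of the generator for $\sigma_{j+1}$ records $H$, the positions of the two fronts, the set of active branches, and a state of the generator for $\sigma_j$. These determine the current stage and request. The value $H$ is drawn from $\mathrm{Bin}(k,1/2)$ at the very beginning of the run.

When the inner generator stops, we advance the fronts. Unless the sink has been reached, we then choose the next active set and restart the inner generator independently. If $i<k$ blocks of the second stage are complete and $i'$ of them were on the left, we choose the left branch with probability $(H-i')/(k-i)$. Both $i$ and $i'$ can be read off the fronts. This puts the $H$ left blocks in uniformly random positions, so the choices have the law of $k$ independent fair coins.

The survivor is a function of $H$, and is therefore known throughout the run. When it is active, we suggest the point suggested by the inner generator, in the survivor's current copy. Otherwise we suggest the survivor's front. The resulting walk has length $3kD_j=D_{j+1}$. Finally, $m_{j+1}\le3(k_j+1)(3k_j)^2m_j$ and $k_j=O((j+1)^2)$, which gives the bound on $m_j$.
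\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Take the largest $j$ with $m_j\le m$, so that $C_j=\Omega((\log m/\log\log m)^2)$. Restart the generator independently whenever it stops, discard the states which never occur, and let $x_0$ be a final state. This is an irreducible chain with at most $m$ states, whose requests form independent runs of $\sigma_j$.

Let $R_T$ be the number of runs begun by time $T$. The runs are IID and of bounded length, so $\E[R_T]/T$ tends to some $\nu>0$. A policy which sees the states can follow the suggested points, paying $D_j$ per run and $D_j$ to return to the source. Hence $0<g^*\le2D_j\nu$.

For a blind policy, condition on its internal randomness and on the earlier runs. By Claim~\ref{cl:cost}, it pays at least $C_jD_j$ in expectation for the next run. Whether this run begins by time $T$ is determined by the earlier runs, and if it does, it ends within a bounded number of steps after $T$. Hence $\gb\ge C_jD_j\nu\ge C_j\,g^*/2$.
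\end{proof}

\section{Limitations and conclusion}

Observing the state of an $m$-state chain is worth a factor of $\log^2m$ in the worst case, up to powers of $\log\log m$. The reduction behind this bound is also nearly optimal: by Theorems~\ref{th:lower} and~\ref{th:bcll}, any version of Theorem~\ref{th:reduction} with $m^{O(1)}$ points must lose a factor $\Omega(\log m/(\log\log m)^2)$.

Our upper and lower bounds differ by a factor $(\log\log m)^3$, and we do not know the exact order. We have not optimized the exponent $16$. Although the size of the skeleton is independent of $n$, computing it takes time polynomial in $n$, which for $k$-server is exponential in $k$. It also uses value functions learned from data in which the states are visible. It would be interesting to know whether a comparable skeleton can be learned efficiently from the requests alone.

\appendix
\section{Proof of the bound for few plausible states (Theorem~\ref{th:ambiguity})}\label{app:ambiguity}

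We use two results of Bubeck, Coester and Rabani.
\begin{enumerate}
\item[(a)] Suppose a rooted tree with non-negative edge lengths and at most $w$ vertices per layer is revealed layer by layer, and a searcher must walk to each layer before the next one is revealed. There is a randomized searcher whose expected distance traveled to reach layer $T$ is at most $O(w^2)$ times the distance from the root to that layer, plus a constant \cite{BCR22}.
\item[(b)] There are $C=\Omega(w^2)$ and a finite metric space on which no randomized algorithm is $C$-competitive, with any additive constant, for requests that are sets of at most $w$ points \cite[Section 3.6]{BCR23}.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{th:ambiguity}]
\textbf{Upper bound.} We build a tree by backward sampling \cite{CK94}. Its root is $x_0$, and layer $t$ consists of the states with positive probability given $c_1,\dots,c_t$. Each state $y$ in layer $t$ independently draws its parent from the law of $x_{t-1}$ given $x_t=y$ and $c_1,\dots,c_t$. Locate the root at $s_0$. If the parent of $y$ is located at $s$, locate $y$ at the point $s'$ which the optimal policy chooses from $s$ upon seeing $(y,c_t)$, and give the edge length $d(s,s')+c_t(s')$.

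Given $x_t$ and $c_1,\dots,c_t$, the state $x_{t-1}$ is independent of all later states and requests. Therefore, if a vertex of layer $T$ is drawn from the conditional law of $x_T$, the path from the root to it has the law of $(x_0,\dots,x_T)$ given $c_1,\dots,c_T$. Its expected length is thus the expected cost of the optimal policy up to time $T$. Run the searcher from (a), and serve $c_t$ at the location of its vertex in layer $t$. This policy is blind. By the triangle inequality it pays at most the distance traveled by the searcher, so $\gb=O(w^2)\cdot g^*$.

\textbf{Lower bound.} Take the space from (b), with initial point $s_0$ and diameter $D$. For some $T$, no randomized algorithm has expected cost at most $C(\OPT+D)$ on all sequences of length $T$. Otherwise the same bound would hold for shorter sequences, by repeating their last request, and a subsequential limit of these algorithms as $T\to\infty$ would be $C$-competitive. By the minimax theorem, there is a random sequence $c_1,\dots,c_T$ on which every online algorithm pays at least $C(\E[\OPT]+D)$ in expectation.

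Fix an optimal offline path $o_0=s_0,o_1,\dots,o_T$ for each sequence, and let $Z_t\coloneqq(c_1,\dots,c_t,o_t)$. The states of our chain are the possible values of $Z_0,\dots,Z_T$, and it starts at $Z_0$. For $t<T$, it moves according to the law of $Z_{t+1}$ given $Z_t$ and issues $c_{t+1}$. From a value of $Z_T$, it returns to $Z_0$ and issues $\{s_0\}$. This chain is irreducible. It has ambiguity $w$, since the requests determine the state apart from $o_t$, which lies in the current request.

By induction on $t$, two consecutive states of the chain have the same joint law as $(Z_{t-1},Z_t)$. Hence following $o_t$ costs at most $\E[\OPT]+D$ in expectation per period of $T+1$ steps. Moreover, the requests of each period are independent of earlier periods and have the original law, so a blind policy pays at least $C$ times this amount.
\end{proof}

\end{document}
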